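# The Limits of Wasserstein Drift Bounds for Curriculum Adversarial Training: Sharp Rates for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum adversarial training raises the attack radius gradually. Shi and Liu (2024) control its final error through a weighted sum $J$ of Wasserstein drifts between consecutive adversarial distributions, and attribute the benefit of a curriculum to a small $J$. We determine how far this drift bound can be improved in a basic setting: norm-bounded linear classifiers, hinge loss, bounded data, the margin-minimizing $\ell_p$ attack, and a learner that is exactly optimal at each of $T$ gradually increasing radii. For $T\le n\le \mathrm{poly}(T)$ examples, the worst-case order of $J$ is $\sqrt{\log n}$ for $1<p\le2$, is $T^{1-2/p}(\log n)^{1/p}$ for $2<p<\infty$, and is $T$ for $p\in\{1,\infty\}$. We then give a sharper bound and find the exact worst-case order by which the best monotone function of the drifts overestimates the error. This overestimate vanishes as $T\to\infty$ if and only if $1<p<4$. For all other $p$, including $p=\infty$, every such bound is off by a constant on an explicit data set.

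## 1 Introduction

Small perturbations of an input can change the prediction of an accurate classifier. Adversarial training defends against them by alternating between attacking the current model and fitting the attacked examples (Goodfellow, Shlens, and Szegedy 2015; Madry et al. 2018). Its curriculum variants start with weak attacks and strengthen them over time (Cai, Liu, and Song 2018; Zhang et al. 2020).

Shi and Liu (2024) propose an explanation of why curricula help. Let $G$ be the final empirical adversarial error minus the average objective of the $T$ iterations. They show that, up to a Lipschitz constant,

$$G\le J:=\frac1T\sum_{t=1}^T t\,\Delta_t ,$$

where the *drift* $\Delta_t$ is the Wasserstein distance between the adversarial examples of iterations $t-1$ and $t$. They then argue that $J$ is kept small by raising the radius once the model has converged. This leaves two questions. Is $J$ small when the model really does converge at every radius? If it is not, can a better function of the drifts take its place?

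In this paper we answer both questions for linear classifiers with hinge loss on bounded data, for every $\ell_p$ attack. We study a learner that raises the radius by $O(1/T)$ at each iteration and then moves to an exact optimum. The worst-case gap of this learner is $J_0+O(1/T)$, where $J_0\le1$ is the part of $J$ caused by the radius alone. For $T\le n\le\mathrm{poly}(T)$ we find two thresholds:

- The worst-case $J$ is polylogarithmic in $T$ for $1<p\le 2$, and polynomial in $T$ otherwise.
- A monotone function of the drifts can certify $G\le J_0+o(1)$ on all data sets for $1<p<4$. For other $p$, no such function can.

All rates have matching upper and lower bounds. They are worst-case statements about what drift can certify, and they do not say that curricula reduce accuracy.

## 2 Related Work

**Curriculum Adversarial Training.** The closest work is Shi and Liu (2024), which also draws on the time series bounds of Kuznetsov and Mohri (2020). Zhang et al. (2026) extend the drift bound to weighted iterations and use it to motivate a linearly increasing radius under $\ell_\infty$ attacks. Both papers bound the error from above by the drift. We know of no earlier result that determines the drift of a converged curriculum, or the best bound obtainable from it.

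**Regularization Paths.** Adversarial training of linear models is closely tied to norm regularization (Xu, Caramanis, and Mannor 2009; Ribeiro et al. 2023), so a converged curriculum follows a kind of regularization path. The paths of the support vector machine and the Lasso can have exponentially many bends (Gärtner, Jaggi, and Maria 2012; Mairal and Yu 2012). A count of bends does not bound drift from below, because bends can be tiny and can lie between two scheduled radii. We need oscillations that are evenly spread, have the largest possible amplitude, and survive inexact optimization.

Our construction borrows the idea of repeated folding by linear constraints from deformed products and extended formulations (Amenta and Ziegler 1999; Ben-Tal and Nemirovski 2001). Iterated tent maps with weights $4^{-j}$ also appear in Yarotsky (2017). Like Gärtner, Jaggi, and Maria, we verify the path through optimality conditions.

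## 3 Preliminaries

### 3.1 Learning Framework

Fix $p\in[1,\infty]$ and let $1/p+1/r=1$. Features are measured in units of the test radius. A data set consists of $n$ examples $(x_i,y_i)$, in any dimension, with $y_i\in\{\pm1\}$ and $\|x_i\|_p\le B$. Here $B$ is any fixed constant that is sufficiently large in terms of $p$. We write $z_i=y_ix_i$. The hypothesis class is $\mathcal H=\{w:\|w\|_r\le1\}$ and the loss is $(1-y\langle w,x\rangle)_+$.

The positive constants $c,C$, and those hidden by $\asymp$, depend only on $p$ and $B$. Put

$$(\beta,\gamma)=\begin{cases}(\max\{p,2\},\ \min\{p,2\}),&1<p<\infty,\\ (\infty,\ 1),&p\in\{1,\infty\}.\end{cases}$$

We use the uniform convexity and smoothness of $\ell_p$ (Clarkson 1936; Hanner 1956; Ball, Carlen, and Lieb 1994). For $1<p<\infty$, unit vectors $u,u'$ and any $x$,

$$\Big\|\frac{u+u'}2\Big\|_p\le1-c\|u-u'\|_p^\beta,\qquad \|u+x\|_p+\|u-x\|_p\le2+C\|x\|_p^\gamma. \tag{1}$$

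The second inequality also holds for $p\in\{1,\infty\}$, by the triangle inequality.

### 3.2 Adversarial Training

An *attack direction* for $w$ is a vector $u$ with $\|u\|_p=1$ and $\langle w,u\rangle=\|w\|_r$. It is unique if $1<p<\infty$ and $w\neq0$. At radius $\delta$, the attack replaces each $x_i$ by $x_i-y_i\delta u$. This minimizes the margin, and so maximizes the loss. We apply it to every example, including those whose loss stays zero. Define

$$\hat\epsilon(w;\xi)=\frac1n\sum_i\big(1-\langle w,z_i-\xi\rangle\big)_+,\qquad L_\delta(w)=\frac1n\sum_i\big(1+\delta\|w\|_r-\langle w,z_i\rangle\big)_+ .$$

Thus $L_\delta$ is the empirical adversarial error. Its minimum $V(\delta)$ over $\mathcal H$ is nondecreasing, $1$-Lipschitz and at most $1$.

**Definition 3.1. (Run).** A run consists of radii $0\le\delta_0\le\dots\le\delta_T=1$, hypotheses $w_t\in\mathcal H$, and attack directions $u_t$ for $w_t$. With $\xi_t=\delta_tu_t$ and $\hat\epsilon_t=\hat\epsilon(\cdot\,;\xi_t)$, it must satisfy

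$$\hat\epsilon_t(w_{t+1})\le\hat\epsilon_t(w_t)\qquad(0\le t<T). \tag{2}$$

Exact attacks and (2) are the two assumptions that Shi and Liu make about training.

Let $w\ne0$ minimize $L_\delta$ over $\mathcal H$. Then there are an attack direction $u$ for $w$ and multipliers $\alpha_i\in[0,1/n]$ such that

$$\sum_i\alpha_i\langle w-w',z_i-\delta u\rangle\ge0\qquad\text{for all }w'\in\mathcal H. \tag{3}$$

Here $\alpha_i=1/n$ if the margin $\langle w,z_i-\delta u\rangle$ is below $1$, and $\alpha_i=0$ if it is above $1$ (Appendix A). In particular, $w$ also minimizes $\hat\epsilon(\cdot\,;\delta u)$.

**Definition 3.2. (Converged Curriculum).** A schedule of radii is *gradual* if $\delta_0=0$, $\delta_T=1$, and the increments $d_t=\delta_t-\delta_{t-1}$ lie in $(0,2/T]$. A *converged curriculum* uses a gradual schedule and takes $w_{t+1}$ to be a least-norm minimizer of $L_{\delta_t}$. The direction $u_{t+1}$ is as in (3) if $w_{t+1}\ne0$, and equals $u_t$ otherwise.

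A converged curriculum is a run, since $\hat\epsilon_t(w_{t+1})\le L_{\delta_t}(w_{t+1})\le L_{\delta_t}(w_t)=\hat\epsilon_t(w_t)$.

### 3.3 Wasserstein Drift

We use the ground metric $\|x-x'\|_p+(B+1)|y-y'|$. This is the metric of Shi and Liu once the attacked features are rescaled to the unit ball. For a Wasserstein distance of any order, the drift is $\Delta_t=\|\xi_t-\xi_{t-1}\|_p$ (Appendix A). With $\Theta_t=\|u_t-u_{t-1}\|_p$, the triangle inequality gives

$$d_t\le\Delta_t\le d_t+\delta_{t-1}\Theta_t,\qquad \delta_t\Theta_t\le\Delta_t+d_t\le2\Delta_t. \tag{4}$$

The gap of a run and the radial part of $J$ are

$$G=\hat\epsilon_T(w_T)-\frac1T\sum_{t=0}^{T-1}\hat\epsilon_t(w_{t+1}),\qquad J_0=\frac1T\sum_{t=1}^Tt\,d_t=1-\frac1T\sum_{t=0}^{T-1}\delta_t .$$

**Definition 3.3. (Drift Bound).** A drift bound is a function $\Psi(\delta_0,\dots,\delta_T;\Delta_1,\dots,\Delta_T)$, nondecreasing in each $\Delta_t$, such that $G\le\Psi$ for every run on every data set.

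There is a smallest drift bound, which we call $\Psi^*$. It is the supremum of $G$ over all runs that have the given radii and at most the given drifts.

## 4 Theoretical Analysis of Drift Bounds

The analysis has three parts. (i) We prove a sharper drift bound for all runs. (ii) We determine how much a converged curriculum can drift. (iii) We combine these results with a matching lower bound on $\Psi^*$. All proofs are in the Appendix.

### 4.1 A Sharper Drift Bound

An exact attack sits at a maximum of the loss. If the perturbation ball is smooth, turning the attack slightly therefore has no first-order effect.

**Theorem 4.1.** *Every run satisfies*

$$G\le J_0+\frac CT\sum_{t=1}^Tt\,\delta_t^{1-\gamma}\Delta_t^{\gamma}, \tag{5}$$

*where terms with $\delta_t=0$ are zero.*

Since $J_0\le J$ and $\Delta_t\le2\delta_t$, this bound is never worse than a constant times $J$.

### 4.2 The Drift of a Converged Curriculum

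For a minimizer $w\ne0$ with multipliers as in (3), let $\kappa=\sum_i\alpha_i/\|w\|_r$. The optimal attack can turn only if $\kappa$ grows.

**Proposition 4.2.** *Let $1<p<\infty$ and $0\le\delta<\delta'$. Let $w,w'$ be nonzero minimizers of $L_\delta,L_{\delta'}$, with directions $u,u'$ and ratios $\kappa,\kappa'$. Then*

$$c\,\kappa'\delta'\|u-u'\|_p^\beta\le(\kappa'-\kappa)(\delta'-\delta).$$

This identifies the scale of a typical turn:

$$\mu=\Big(\frac{\Lambda}{T^2}\Big)^{1/\beta},\qquad\text{where }\Lambda=\min\{T,\log n\}.$$

For $p\in\{1,\infty\}$ we have $\mu=1$.

**Theorem 4.3.** *Let $n\ge2$. Every converged curriculum satisfies*

$$\sum_{t=1}^T\delta_{t-1}\Theta_t\le CT\mu,\qquad \sum_{t=1}^T\delta_{t-1}\Theta_t^\gamma\le CT\mu^\gamma .$$

The matching lower bound does not need exact optimization.

**Theorem 4.4.** *Let $n\ge T\ge C$. There is a data set of $n$ examples in dimension $O(\log T)$ with the following property. Take any gradual schedule, any hypotheses in $\mathcal H$ satisfying*

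$$L_{\delta_t}(w_{t+1})\le V(\delta_t)+\frac{c}{nT^2}\qquad(0\le t<T), \tag{6}$$

*and any attack directions for them. Then at least $cT$ iterations have both $\delta_t\ge1/2$ and $\Delta_t\ge c\mu$.*

### 4.3 The Limit of All Drift Bounds

**Theorem 4.5. (Sharp Rates).** *Let $n\ge T\ge C$ and fix any gradual schedule. Take suprema over all data sets of $n$ examples and their converged curricula. Then*

$$J_0\le\sup G\le J_0+\frac2T,\qquad \sup J\asymp T\mu,\qquad \sup\Psi^*-J_0\asymp\min\{1,T\mu^\gamma\}.$$

*The last order is achieved by (5), truncated at the trivial bound $B+2$.*

| Attack | Worst-case $J$ | Worst-case $\Psi^*-J_0$ |
|---|---|---|
| $1<p\le2$ | $\Lambda^{1/2}$ | $\min\{1,\ T^{1-p}\Lambda^{p/2}\}$ |
| $2<p<4$ | $T^{1-2/p}\Lambda^{1/p}$ | $\min\{1,\ T^{1-4/p}\Lambda^{2/p}\}$ |
| $4\le p<\infty$ | $T^{1-2/p}\Lambda^{1/p}$ | $1$ |
| $p\in\{1,\infty\}$ | $T$ | $1$ |

For $p\ge4$ or $p=1$, every drift bound thus exceeds the true gap by a constant on the data of Theorem 4.4. The proof builds a second run that has the same radii and no larger drifts, but whose gap is at least $J_0+c$. The error of this second run is the same on every example, so the obstruction also applies to bounds on the population error.

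**Comparison with Shi and Liu (2024).** Their Section 4.3 writes $\Delta_t=\delta_t+k_{t-1}\delta_{t-1}$ and interprets $k_t<-t/(t+1)$ as a sign that the model has converged. If all $k_t$ equal $-1$, then $J=J_0$. By Theorem 4.4, an exactly converged model can have $1+k_t\ge c\mu\gg1/T$ at a constant fraction of the iterations with $t\gtrsim T$. Convergence therefore does not imply their condition, for any $p$. For the $\ell_\infty$ attack used in their experiments, $J$ can have the largest order that any run allows.

Our results concern the drift term, which is common to their Theorems 4.5 and 4.13. We do not use the statistical terms of either theorem.

**Remark 4.6.** Theorem 4.4 covers exact minimizers of any loss within $c/(2nT^2)$ of the hinge. One example is a sharp softplus, for which every loss-maximizing attack minimizes the margin. By the triangle inequality, the lower bound on $J$ also survives if the learner spends any fixed number of iterations at each radius and ends each stage within the tolerance (6). We claim the rate for $\Psi^*$ only for one iteration per radius.

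## 5 The Hard Instance

This section gives the explicit data set behind Theorem 4.4. As the radius grows, *clock* examples make one variable of the optimal classifier sweep an interval $m$ times. Each of $k$ pairs of *fold* examples doubles the number of sweeps. An *anchor* example fixes the scale.

### 5.1 Setup

**Parameters.** Fix integers $m\ge1$ and $k\ge0$, and let $h=1/(8m)$. Put $\phi_j=(j+1)^2$ for $0\le j<k$, and $\phi_k=1$. Define

$$\rho_j=4^{-j}h\phi_j,\qquad e_j=\frac{4^{-j}h}{300\,\phi_j},\qquad D_j=\sum_{i=j}^k4^{i-j}e_i,\qquad D_{k+1}=0 .$$

The sequence $\rho_j$ is nonincreasing, with $\rho_0=h$ and $\rho_j\le2^{-j}/3$. Since $\sum_j1/\phi_j<3$,

$$e_j\le D_j=e_j+4D_{j+1}\le\frac{4^{-j}h}{100},\qquad \sum_j\frac{D_j}{\rho_j}\le0.03. \tag{7}$$

**Linear Forms.** On vectors $\omega=(a,\sigma,\theta_0,\dots,\theta_k)$, consider the following forms:

- the anchor $a$;
- the folds $a+\rho_j(\theta_j+a\mp2\theta_{j-1})$, for $1\le j\le k$ and both signs;
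- the clocks $\sigma-\sum_{j=1}^kD_j\theta_j+h\big[(i-\tfrac12)a+\tfrac{(-1)^i}2\theta_0\big]$, for $0\le i\le m$.

**Multiplicities.** Clock $i$ occurs $n_i$ times, and we require

$$n_0\ge1,\qquad n_i\ge2\sum_{l<i}n_l,\qquad \text{every other form occurs at least }3\sum_in_i\text{ times}. \tag{8}$$

With $n_i=3^i$, this can be arranged for every total $n\ge(2k+2)3^{m+2}$.

**Path.** For $s\in[0,m]$, let $\theta_0(s)$ be the piecewise linear interpolation of the values $\theta_0(i)=(-1)^i$. Define $\omega(s)$ by

$$a=1,\qquad\theta_j=2|\theta_{j-1}|-1,\qquad\sigma=1-hs+\sum_{j=1}^kD_j\theta_j .$$

Then $\theta_j$ has slope $\pm2^{j+1}$ and alternates between $1$ and $-1$ at the multiples of $2^{-j}$. Also $0.87\le\sigma\le1.01$.

**Embedding.** Let $\varepsilon_0>0$ be sufficiently small in terms of $p$. For $0\le j<k$, put $\vartheta_j=\varepsilon_0\rho_j\theta_j$ and $\vartheta_j^+=\vartheta_j+\varepsilon_02^{1-j}a$. Define a linear bijection $E$ of $\mathbb R^{k+3}$ as follows.

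| Attack | $E\omega$ | $A$ |
|---|---|---|
| $p=1$ | $(a+\sigma+A\theta_k,\ a+\sigma-A\theta_k,\ a-\sigma,\ \vartheta)$ | $\varepsilon_0\rho_k$ |
| $1<p\le2$ | $(a+\sigma+A\theta_k,\ a+\sigma-A\theta_k,\ a-\sigma,\ \vartheta)$ | $\varepsilon_0\rho_k^{1/2}$ |
| $2<p<\infty$ | $(a,\ \sigma,\ \vartheta,\ A\theta_k)$ | $\varepsilon_0\rho_k^{1/r}$ |
| $p=\infty$ | $(a-\sum_j\vartheta_j^+,\ \sigma,\ \vartheta^+,\ A\theta_k)$ | $\varepsilon_0\rho_k$ |

**Examples.** Let $\mathcal N(\omega)=\|E\omega\|_r$ and $Z=2\mathcal N(\omega(m))$. For each form $f$, define $z_f$ by

$$\langle E\omega,z_f\rangle=Zf(\omega)\qquad\text{for all }\omega.$$

Each occurrence of $f$ contributes an example $(yz_f,y)$, with an arbitrary label $y$.

### 5.2 Results and Analysis

Put $w(s)=E\omega(s)/\mathcal N(\omega(s))$ and $\delta(s)=Z/\mathcal N(\omega(s))-1$.

**Proposition 5.1.** *Assume (8). The norms $\|z_f\|_p$ are bounded in terms of $p$ alone. The function $\delta(s)$ increases from $\delta(0)>3/4$ to $\delta(m)=1$, with slope at least $h/4$. For every $s$, the unique minimizer of $L_{\delta(s)}$ is $w(s)$.*

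**Proposition 5.2.** *Assume (8), $T\ge1024$, $1\le m\le T/128$ and $k=\lfloor\log_2(T/(128m))\rfloor$. Take any gradual schedule, any hypotheses in $\mathcal H$ satisfying (6), and any attack directions for them. Then at least $T/1024$ iterations have both $\delta_t\ge1/2$ and $\Delta_t\ge c(m/T^2)^{1/\beta}$.*

Theorem 4.4 follows by taking $m=\lfloor\min\{T/128,\frac14\log n\}\rfloor$. Two further consequences are worth recording.

**Few examples suffice.** Take $m=1$, $T=2^{k+7}$ and $n=54(k+1)$, with $k\ge3$. Then $J\ge cT^{1-2/\beta}$. For $p>2$ and for $p=1$, this is exponential in both the sample size and the dimension.

**The examples can be i.i.d.** Let $n\ge T\ge C$ and $m=\lfloor\min\{T/128,\frac18\log_{10}n\}\rfloor$. Give clock $i$ probability $10^in^{-7/8}$, and divide the remaining mass equally among the other forms. Every expected count is at least $n^{1/8}$. By Chernoff's bound, all counts are within a factor of two of their means with probability $1-o(1)$. On that event (8) holds, and so does the conclusion of Theorem 4.4.

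## 6 Conclusion

For linear classifiers with hinge loss, we determined the worst-case drift of a converged curriculum and the best error bound that this drift can support. With polynomially many examples, the term $J$ of Shi and Liu stays polylogarithmic only for $1<p\le2$. A sharper bound recovers the true worst-case gap for $1<p<4$. For the remaining attacks, including $\ell_\infty$, recovering it requires information about training beyond the radii and the sizes of the drifts.

## Appendix

### A Basic Facts and Proof of Theorem 4.1

**Optimality condition (3).** By the subdifferential chain rule, the subgradients of $L_\delta$ at $w\ne0$ are the vectors $-\sum_i\alpha_i(z_i-\delta u^{(i)})$. Here the $\alpha_i$ obey the margin conditions stated after (3), and each $u^{(i)}$ is an attack direction for $w$. The attack directions form a convex set, so all $u^{(i)}$ can be replaced by their $\alpha$-weighted average. If all $\alpha_i$ vanish, any attack direction will do. First-order optimality over $\mathcal H$ now gives (3).

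**The drift formula.** Coupling each example with itself shows $\Delta_t\le\|\xi_t-\xi_{t-1}\|_p$. Conversely, let $\|v\|_r=1$. The function $(x,y)\mapsto y\langle v,x\rangle$ is $1$-Lipschitz for our metric on $\{\|x\|_p\le B+1\}$. Its means under the two distributions differ by $|\langle v,\xi_t-\xi_{t-1}\rangle|$. Maximizing over $v$ gives the reverse inequality for $W_1$, and hence for every higher order.

**Proof of Theorem 4.1.** Suppose $w_t\ne0$. Put $v=w_t/\|w_t\|_r$ and $x=u_{t-1}-u_t$. Then $\|u_t+x\|_p=1$ and $\|u_t-x\|_p\ge1-\langle v,x\rangle$. By (1),

$$1-\langle v,u_{t-1}\rangle=-\langle v,x\rangle\le C\Theta_t^\gamma.$$

The hinge is $1$-Lipschitz and $\langle w_t,\xi_t-\xi_{t-1}\rangle\ge0$. Using (4), we get

$$\hat\epsilon_t(w_t)-\hat\epsilon_{t-1}(w_t)\le\langle w_t,\xi_t-\xi_{t-1}\rangle\le d_t+C\delta_{t-1}\Theta_t^\gamma\le d_t+C\delta_t^{1-\gamma}\Delta_t^\gamma .$$

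This also holds if $w_t=0$. By (2),

$$\hat\epsilon_T(w_T)-\hat\epsilon_t(w_{t+1})\le\sum_{l=t+1}^T\big[\hat\epsilon_l(w_l)-\hat\epsilon_{l-1}(w_l)\big].$$

Averaging over $t=0,\dots,T-1$ gives (5). ∎

### B Upper Bounds on the Drift

**Proof of Proposition 4.2.** Let $\xi=\delta u$, $M_i=\langle w,z_i-\xi\rangle$ and $\nu=\sum_i\alpha_i$, and define the primed quantities in the same way. Put $b=1-\langle w,u'\rangle/\|w\|_r$. We have

$$M_i-M_i'=\langle w-w',z_i-\xi\rangle+\langle w',\xi'-\xi\rangle.$$

Applying (3) at each of the two radii gives

$$\sum_i\alpha_i(M_i-M_i')\ge\nu\langle w',\xi'-\xi\rangle\ge\nu\|w'\|_r(\delta'-\delta),$$

$$\sum_i\alpha_i'(M_i'-M_i)\ge\nu'\langle w,\xi-\xi'\rangle=\nu'\|w\|_r(\delta-\delta'+\delta'b).$$

The left sides sum to $\sum_i(\alpha_i-\alpha_i')(M_i-M_i')$. This is at most $0$, because a larger margin never has a larger multiplier. Dividing by $\|w\|_r\|w'\|_r$ yields

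$$\kappa'\delta'b\le(\kappa'-\kappa)(\delta'-\delta).$$

Finally, $\|(u+u')/2\|_p\ge1-b/2$, so (1) gives $b\ge c\|u-u'\|_p^\beta$. ∎

**Proof of Theorem 4.3.** For $p\in\{1,\infty\}$, use $\Theta_t\le2$. Now let $1<p<\infty$. The term $t=1$ vanishes because $\delta_0=0$. For $t\ge2$ there are three cases.

*Case $V(\delta_{t-1})=1$.* Here $w_t=0$, so $\Theta_t=0$ by definition.

*Case $V(\delta_{t-1})=0$.* A vector $w$ with direction $v=w/\|w\|_r$ has $L_\delta(w)=0$ exactly when $\|w\|_r(\min_i\langle v,z_i\rangle-\delta)\ge1$. Hence $w_{t-1}$ and $w_t$ are both positive multiples of the maximum-margin unit vector. That vector is unique, since $\ell_r$ is strictly convex. So $\Theta_t=0$.

*Case $0<V(\delta_{t-1})<1$.* These $t$ form an interval $I$, on which $w_{t-1}$ and $w_t$ are nonzero. Fix multipliers for each $w_t$, and let $\kappa_t$ be the resulting ratio.

For $t\in I$, some example has positive loss, so $\kappa_t\ge1/n$. We also have $\|w_t\|_r\ge1/B$. Otherwise all hinge terms are positive, so $L_{\delta_{t-1}}(\lambda w_t)=1-\lambda(1-V(\delta_{t-1}))$ for $\lambda$ near $1$, and some $\lambda>1$ would lower the error. Thus $\kappa_t\le B$.

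Put $X_t=1-\kappa_{t-1}/\kappa_t$. Proposition 4.2 gives $0\le X_t\le1$ and

$$\delta_{t-1}\Theta_t^\beta\le CX_t/T.$$

Except at the first index of $I$, we can use $X_t\le\log(\kappa_t/\kappa_{t-1})$. Therefore

$$\sum_{t\in I}X_t\le\min\{T,1+\log(nB)\}\le C\Lambda.$$

For $q\in\{1,\gamma\}$ we have $q\le\beta$. By concavity,

$$\sum_t\delta_{t-1}\Theta_t^q\le\sum_t\big(\delta_{t-1}\Theta_t^\beta\big)^{q/\beta}\le T\big(C\Lambda/T^2\big)^{q/\beta}.\qquad∎$$

### C Analysis of the Hard Instance

We first record the values of the forms at $\omega(s)$. The anchor equals $1$. The folds equal $1+2\rho_j(|\theta_{j-1}|\mp\theta_{j-1})\ge1$. Clock $i$ equals

$$1+h\Big[i-\tfrac12-s+\tfrac{(-1)^i}2\theta_0(s)\Big].$$

This is at least $1$ for $s\le i-1$, exactly $1$ for $s\in[i-1,i]$, and at most $1$ for $s\ge i$. Every form is at least $1-h(m+1)\ge3/4$ on the path.

Write $n_f$ for the multiplicity of $f$. Below, $g$ always denotes a linear form $g_aa+\sigma+\sum_jg_j\theta_j$.

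**Lemma C.1.** *Let $s\in[0,m]$, $g_a\in[1/2,2]$, and $|g_j|\le e_j$ for all $j$. There are $\lambda\ge1$ and $\alpha_f\in[0,n_f]$ with $\sum_f\alpha_ff=\lambda g$. Moreover, $\alpha_f=n_f$ when $f(\omega(s))<1$, and $\alpha_f=0$ when $f(\omega(s))>1$.*

*Proof.* Let $\varsigma_j$ be the sign of $\theta_j(s)$, taken to be $1$ at zero. Set $\pi_{k+1}=0$ and

$$\pi_j=g_j+D_j+2\varsigma_j\pi_{j+1}\qquad(j=k,\dots,1).$$

If $0\le\pi_{j+1}\le2D_{j+1}$, then $|\pi_j-D_j|\le e_j+4D_{j+1}=D_j$. By induction, $0\le\pi_j\le2D_j$ for all $j$. Put $\chi=2(g_0+2\varsigma_0\pi_1)/h$. Then $|\chi|\le2D_0/h<1/3$.

Choose $i\in\{1,\dots,m\}$ with $s\in[i-1,i]$. Give the clocks $l<i$ their full weights $\alpha_l=n_l$, and give the clocks $l>i$ weight zero. Consider the ratio

$$\sum_l(-1)^l\alpha_l\Big/\sum_l\alpha_l.$$

By (8), its values at $\alpha_i=0$ and at $\alpha_i=n_i$ have opposite signs, and each has modulus at least $1/3$. Choose $\alpha_i$ so that the ratio equals $\chi$. Let $\lambda=\sum_l\alpha_l$, so that $1\le\lambda\le\sum_ln_l$.

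The fold $a+\rho_j(\theta_j+a-2\varsigma_{j-1}\theta_{j-1})$ equals $1$ at $\omega(s)$. Give it weight $\lambda\pi_j/\rho_j$, and give its partner weight zero. These weights sum to at most $0.06\lambda$ by (7). The weighted sum of the clocks and folds now has the following coefficients:

- $\lambda$ on $\sigma$;
- $\lambda(h\chi/2-2\varsigma_0\pi_1)=\lambda g_0$ on $\theta_0$;
- $\lambda(-D_j+\pi_j-2\varsigma_j\pi_{j+1})=\lambda g_j$ on $\theta_j$, for $j\ge1$.

Its coefficient on $a$ has modulus at most $\lambda/8+0.12\lambda<\lambda/4$. An anchor weight in $[0,3\lambda]$ therefore makes this coefficient $\lambda g_a$. By (8), no weight exceeds its multiplicity. ∎

Let $\mathcal R$ be the open region defined by

$$|a-1|<\tfrac15,\qquad|\sigma-1|<\tfrac15,\qquad|\theta_k|<2,\qquad\rho_j|\theta_j|<2^{-j}\ \ (j<k).$$

It contains the path.

**Lemma C.2.** *For sufficiently small $\varepsilon_0$, the following hold with constants depending only on $p$.*

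*(a) $\mathcal N\le C$ on $\mathcal R$, and $|a|+|\sigma|+\max_j\rho_j|\theta_j|\le C\mathcal N(\omega)$ for all $\omega$.*

*(b) Every subgradient of $\mathcal N$ on the path is a positive multiple of a form $g$ with $g_a\in[3/4,3/2]$ and $|g_j|\le e_j/2$ for all $j$.*

*(c) There is a vector $\psi$ with $\|\psi\|_r\le2$ and the following property. If $\omega\in\mathcal R$ and $|\theta_k|\ge1/4$, then every attack direction $u$ for $E\omega$ satisfies $\operatorname{sgn}(\theta_k)\langle\psi,u\rangle\ge c\rho_k^{1/\beta}$.*

*Proof.* Part (a) is read off from the definition of $E$, using $\varepsilon_0\rho_k\le A\le\varepsilon_0$.

For (b), note that $\rho_k=300e_k$. Also, for $1<r<\infty$ and $j<k$,

$$\rho_j^r/e_j\le300\,(j+1)^{2r+2}4^{-j(r-1)}\le C.$$

The estimates on $g_j$ in the cases below therefore give (b) once $\varepsilon_0$ is small.

*Case $2<p<\infty$.* On the path, differentiating $\mathcal N^r$ gives

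$$g_a=\sigma^{1-r}\in[3/4,3/2],\qquad|g_j|\le2(\varepsilon_0\rho_j)^r\ \ (j<k),\qquad|g_k|\le2\varepsilon_0^r\rho_k.$$

The last coordinate of $u$ is $\operatorname{sgn}(\theta_k)(A|\theta_k|/\mathcal N)^{r-1}$. Since $A^{r-1}\asymp\rho_k^{1/p}$, part (c) holds with $\psi$ the last basis vector.

*Case $1<p\le2$.* Let $v=E\omega$. On $\mathcal R$ we have $v_1,v_2\in[1,3]$. Put $P=v_1^{r-1}+v_2^{r-1}\ge2$ and $Q=\operatorname{sgn}(v_3)|v_3|^{r-1}$. On the path $|Q|\le0.13$, so

$$g_a=\frac{P+Q}{P-Q}\in[3/4,3/2],\qquad|g_j|\le(\varepsilon_0\rho_j)^r\ \ (j<k).$$

The mean value theorem gives

$$|g_k|\le A|v_1^{r-1}-v_2^{r-1}|\le2(r-1)3^{r-2}\varepsilon_0^2\rho_k.$$

The difference $u_1-u_2=(v_1^{r-1}-v_2^{r-1})/\mathcal N^{r-1}$ has the sign of $\theta_k$ and modulus at least $cA|\theta_k|$. Take $\psi=(1,-1,0,\dots,0)$.

*Case $p\in\{1,\infty\}$.* On $\mathcal R$ we have $\mathcal N=a+\sigma+A|\theta_k|$. For $p=1$, this is because the first two coordinates of $E\omega$ are positive and dominate the others. For $p=\infty$, it is because every coordinate except possibly the last is positive. Hence $g_a=1$, $g_j=0$ for $j<k$, and $|g_k|\le\varepsilon_0\rho_k$.

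Now let $\theta_k\ne0$. For $p=1$ we have $u_1-u_2=\operatorname{sgn}\theta_k$. For $p=\infty$, the last coordinate of $u$ is $\operatorname{sgn}\theta_k$. This gives (c). ∎

**Proof of Proposition 5.1.** *Boundedness.* Lemma C.2(a), (7) and the monotonicity of $\rho_j$ give $|f(\omega)|\le C\mathcal N(\omega)$ for every form. They also give $Z\le C$. Hence $\|z_f\|_p\le C$, with $C$ depending only on $p$.

*The radius.* Let $g$ be as in Lemma C.2(b). Then $1.6\le g(\omega(s))\le2.6$. Except at finitely many $s$, the derivative $\dot\omega(s)$ satisfies

$$|g(\dot\omega(s))+h|\le\sum_j2D_j\cdot2^{j+1}\le0.08h .$$

Consequently

$$-\frac{d}{ds}\log\mathcal N(\omega(s))=-\frac{g(\dot\omega(s))}{g(\omega(s))}\in[h/4,h].$$

Since $\delta(m)=1$ and $hm=1/8$, we obtain $\delta(0)\ge2e^{-1/8}-1>3/4$ and $\dot\delta\ge h/4$.

*Optimality.* Fix $s$, and abbreviate $\omega(s),w(s),\delta(s)$ to $\omega,w,\delta$. Write any $w'\in\mathcal H$ as $E\omega'/\mathcal N(\omega)$. Then $\langle w',z_f\rangle=(1+\delta)f(\omega')$. Since $g$ is a positive multiple of a subgradient of the norm $\mathcal N$ at $\omega$,

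$$g(\omega-\omega')\ge(1-\|w'\|_r)\,g(\omega)\ge0. \tag{9}$$

Let $\zeta=\pm\frac14a+\sum_j\pm\frac{e_j}2\theta_j$, with signs chosen so that every term of $\zeta(\omega-\omega')$ is nonnegative. Apply Lemma C.1 to $g+\zeta$, and put $\nu=\sum_f\alpha_f$. Then

$$nL_\delta(w')\ge\sum_f\alpha_f\big(1+\delta\|w'\|_r-(1+\delta)f(\omega')\big).$$

With the same weights, equality holds when $(w',\omega')$ is replaced by $(w,\omega)$. So $\eta:=L_\delta(w')-L_\delta(w)$ satisfies

$$n\eta\ge-\nu\delta(1-\|w'\|_r)+(1+\delta)\lambda\,(g+\zeta)(\omega-\omega').$$

All forms are at least $3/4$ at $\omega$, and $\zeta(\omega)\le0.26\le g(\omega)/4$. Thus

$$\tfrac34\nu\le\lambda(g+\zeta)(\omega)\le\tfrac54\lambda g(\omega).$$

Combining this with $\delta\le(1+\delta)/2$ and (9) gives

$$\nu\delta(1-\|w'\|_r)\le\tfrac56(1+\delta)\lambda\,g(\omega-\omega').$$

Since $(1+\delta)\lambda\ge1$, we conclude that

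$$n\eta\ \ge\ \frac16\,g(\omega-\omega')+\frac14|a-a'|+\frac12\sum_je_j|\theta_j-\theta_j'| .$$

All three terms are nonnegative, so $w$ is a minimizer. The coefficient of $\sigma$ in $g$ is $1$, so the same inequality and Lemma C.2(b) give

$$|a-a'|\le4n\eta,\qquad|\sigma-\sigma'|\le6n\eta,\qquad|\theta_j-\theta_j'|\le2n\eta/e_j. \tag{10}$$

In particular, the minimizer is unique. ∎

**Proof of Proposition 5.2.** Let $N=m2^k$. Then $T/256<N\le T/128$ and $\rho_k=m/(8N^2)\ge m/T^2$.

For $l=1,\dots,N-1$, let $I_l=\{s:|s-l2^{-k}|\le2^{-k}/4\}$. On $I_l$ we have $|\theta_k(s)|\ge1/2$, and the sign of $\theta_k$ alternates with $l$. By Proposition 5.1, the intervals $\delta(I_l)$ are disjoint and lie in $(3/4,1)$. Each has length at least

$$\frac h4\cdot2^{-k-1}=\frac1{64N}\ge\frac2T.$$

A gradual schedule therefore visits each of them. So there are $t_1<\dots<t_{N-1}\le T$ and $s_l\in I_l$ with $\delta_{t_l-1}=\delta(s_l)$.

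Apply (10) with $s=s_l$ and $w'=w_{t_l}$. By (6), $n\eta\le c\rho_k$. If $c$ is small enough, then $|\theta_k-\theta_k'|\le600c\le1/4$, and

$$\rho_j|\theta_j-\theta_j'|\le600c\,(j+1)^44^{-j}\le2^{-j}/2\qquad(j<k).$$

Also $|a-a'|$ and $|\sigma-\sigma'|$ are at most $6c$. Hence $\omega'\in\mathcal R$, $|\theta_k'|\ge1/4$, and $\theta_k'$ has the sign of $\theta_k(s_l)$.

By Lemma C.2(c) and $\delta_{t_l}\ge3/4$, the numbers $\langle\psi,\xi_{t_l}\rangle$ alternate in sign and have modulus at least $c\rho_k^{1/\beta}$. Therefore

$$\sum_{t_l<t\le t_{l+1}}\Delta_t\ge c\rho_k^{1/\beta}\qquad(1\le l\le N-2).$$

There are at least $T/512$ of these disjoint blocks of iterations, and at most $T/1024$ of them are longer than $1024$. Each remaining block contains an iteration with $\Delta_t\ge c\rho_k^{1/\beta}/1024$. ∎

### D Proof of Theorem 4.5

**The gap.** Let $1\le t<T$. If $w_t\ne0$, then (3) gives

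$$\hat\epsilon_t(w_{t+1})\ge\hat\epsilon(w_{t+1};\delta_{t-1}u_t)-d_t\ge V(\delta_{t-1})-d_t.$$

If $w_t=0$, then $w_{t+1}=0$, and the same lower bound holds. Moreover,

$$\hat\epsilon_T(w_T)\le V(\delta_{T-1})+d_T\le V(\delta_{t-1})+1-\delta_{t-1}.$$

Hence $\hat\epsilon_T(w_T)-\hat\epsilon_t(w_{t+1})\le1-\delta_t+2d_t$. For $t=0$ this difference is at most $1$, because $\hat\epsilon_0(w_1)=V(0)$. Averaging gives $G\le J_0+2/T$.

In dimension one with all $z_i=1$, we have $w_t=1$ for $t\ge1$, and $G=J_0$.

**Upper bounds on $J$ and $\Psi^*$.** Since $n\ge T$ and $\beta\ge2$,

$$T\mu\ge\sqrt{\Lambda}\ge\sqrt{\log T}. \tag{11}$$

By (4) and Theorem 4.3, $J\le1+\sum_t\delta_{t-1}\Theta_t\le CT\mu$.

Both $B+2$ and the right side of (5) are drift bounds. By (4),

$$\sum_t\delta_t^{1-\gamma}\Delta_t^\gamma\le2\sum_t\delta_{t-1}\Theta_t^\gamma+2\sum_td_t(d_t/\delta_t)^{\gamma-1}.$$

The first sum on the right is at most $CT\mu^\gamma$, by Theorem 4.3. The second is at most

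$$\int_0^1\min\{1,2/(Tx)\}^{\gamma-1}dx.$$

This integral is $O(T^{1-\gamma})$ for $\gamma<2$ and $O(T^{-1}\log T)$ for $\gamma=2$. By (11), both are $O(T\mu^\gamma)$. Thus $\Psi^*-J_0\le C\min\{1,T\mu^\gamma\}$.

**Lower bound on $J$.** Take a converged curriculum on the data of Theorem 4.4. Let $S$ be the set of at least $cT$ iterations that the theorem provides. Then

$$J\ge\frac{c\mu}T\sum_{t\in S}t\ge cT\mu.$$

**Lower bound on $\Psi^*$.** For each small $\tau>0$, there are planar vectors $v^\pm,u^\pm$ and a number $b\in[c\tau^\gamma,1/2]$ such that

$$\|v^\pm\|_r=\|u^\pm\|_p=\langle v^\pm,u^\pm\rangle=1,\qquad\langle v^\pm,u^\mp\rangle=1-b,\qquad\|u^+-u^-\|_p\le\tau .$$

They can be chosen as follows.

- For $1\le p\le2$, put $x=\tau/2$. Take $u^\pm=((1-x^p)^{1/p},\pm x)$ and $v^\pm=((1-x^p)^{1/r},\pm x^{p-1})$. Then $b=2x^p$.
- For $2<p<\infty$, put $P=\frac12+c\tau$ and $Q=\frac12-c\tau$. Take $u^+=(P^{1/p},Q^{1/p})$ and $v^+=(P^{1/r},Q^{1/r})$, and swap coordinates to obtain $u^-,v^-$. Then $b=(P^{1/r}-Q^{1/r})(P^{1/p}-Q^{1/p})\asymp\tau^2$.
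- For $p=\infty$, take $u^+=(1,1-\tau)$ and $v^+=(1,0)$, and swap coordinates. Then $b=\tau$.

By (11) and $T\ge C$, we may choose a small $\tau\asymp\mu$ with $d_t+\tau\le\Delta_t$ for all $t\in S$.

We now build a second run with the same radii, on data whose features are all zero. Let the sign $\varsigma_t\in\{+,-\}$ change exactly at the times in $S$, and set

$$\tilde u_t=u^{\varsigma_t},\qquad\tilde w_t=(1-b)^{|\{l\in S:\,l>t\}|}\,v^{\varsigma_t}.$$

The drift of this run is $d_t\le\Delta_t$ outside $S$, and at most $d_t+\tau\le\Delta_t$ on $S$.

We have $\langle\tilde w_{t+1},\tilde u_t\rangle=\|\tilde w_t\|_r$ for every $t$. So $\tilde w_t$ and $\tilde w_{t+1}$ both have error $1+\delta_t\|\tilde w_t\|_r$ on the adversarial examples of iteration $t$, and (2) holds. The gap $\tilde G$ of this run satisfies

$$\tilde G-J_0=\frac1T\sum_{t=0}^{T-1}\delta_t\big(1-\|\tilde w_t\|_r\big).$$

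Every summand is nonnegative. Each of the first $\lfloor|S|/2\rfloor$ elements $t$ of $S$ has $\delta_t\ge1/2$ and $\|\tilde w_t\|_r\le e^{-b|S|/2}$. Evaluating $\Psi^*$ at the drifts of the converged curriculum, we conclude that

$$\Psi^*-J_0\ \ge\ \tilde G-J_0\ \ge\ c\big(1-e^{-cT\mu^\gamma}\big)\ \ge\ c\min\{1,T\mu^\gamma\}.\qquad∎$$
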